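\documentclass[11pt,oneside]{amsart}
\usepackage{geometry,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Res}{\mathcal{R}}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title[The Sinkhorn algorithm with approximate kernels]{The Sinkhorn algorithm
with approximate kernels: a sharp square root law and a counterexample on the line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Berman proved that the Sinkhorn iteration on a grid in the torus, with
regularization $1/k$, follows a parabolic Monge--Amp\`ere equation to order
$1/k$, and that relative errors of order $1/k$ in the kernel are harmless. We
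determine how large these errors may be. Multiply the entries of the kernel by
arbitrary factors between $e^{-\eta}$ and $e^{\eta}$, where $0<\eta\le k$. For
densities bounded above and below, the mean change in the potential after $k$
iterations is $O(k^{-1/2}\min\{\eta,\sqrt\eta\})$, and this order is attained
for uniform densities. For smooth densities and bounded times, the threshold for
keeping the uniform error $O(1/k)$ is $\eta\sim k^{-1/2}$, and the threshold for
keeping convergence is $\eta\sim k$. On the real line the picture breaks down.
We give explicit real-analytic, sub-Gaussian densities for which multiplying the
Gaussian kernel by one fixed smooth positive function leaves the iteration with
no scaling limit.
\end{abstract}

\maketitle

\section{Introduction}

In large computations the Sinkhorn algorithm is seldom run with the exact kernel
$e^{-kc}$, where $c$ is the cost and $1/k$ the entropic regularization. The
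kernel is rounded, or replaced by a discrete heat kernel \cite{So} or a matrix
of low rank \cite{ABRN}. Berman \cite{Be} showed that on the time scale of $k$
iterations the algorithm follows the parabolic optimal transport equation. In
\cite[Section 6.1]{Be} he extended this to kernels which, away from the
singularities of $c$, have the form
\begin{equation}\label{eq:amp}
e^{-kc(x,y)}\bigl(h_0(x,y)+O(k^{-1})\bigr),
\end{equation}
with a fixed smooth amplitude $h_0>0$. He also noted that he knew of no general
result giving such accuracy for discretized heat kernels.

The aim of this paper is to find out how far \eqref{eq:amp} can be relaxed. The
order $k^{-1}$ comes from adding up the errors of $k$ successive steps. We show
that they add up only like the square root of the number of steps, although the
same deterministic error is committed each time. We then construct kernels which
show that nothing better holds. Finally we show that without compactness even
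the amplitude $h_0$ is not harmless.

\subsection{Background and setup}

\subsubsection{The Sinkhorn iteration}
Let $(X,\mu)$ and $(Y,\nu)$ be probability spaces and $K$ a positive function on
$X\times Y$. Given $u_0$, the \emph{log Sinkhorn iteration at level $k$} is
\begin{equation}\label{eq:iter}
v_m(y)=\frac1k\log\int K(x,y)e^{-ku_m(x)}\mu(dx),\qquad
u_{m+1}(x)=\frac1k\log\int K(x,y)e^{-kv_m(y)}\nu(dy).
\end{equation}
On finite spaces $e^{-ku_m}\mu$ and $e^{-kv_m}\nu$ are the usual scaling
vectors. We call $\tilde K$ an \emph{$\eta$-perturbation} of $K$ if
\[
e^{-\eta}K\le\tilde K\le e^{\eta}K.
\]
A tilde marks the iterates for $\tilde K$, with the same $u_0$. Since one step
does not increase distances in the sup-norm,
\begin{equation}\label{eq:trivial}
\sup|\tilde u_m-u_m|\le2\eta m/k.
\end{equation}

\subsubsection{The torus and the parabolic equation}
Let $e^{-f}dx$ and $e^{-g}dx$ be probability measures on $T^n=\R^n/\Z^n$, and
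let $k\ge2$ be an integer. Denote by $\Lambda_k$ the grid of edge-length $1/k$
and by $\delta_{\Lambda_k}$ its uniform probability measure. The \emph{torus
setting} is given by
\[
X=Y=\Lambda_k,\qquad \mu\propto e^{-f}\delta_{\Lambda_k},\qquad
\nu\propto e^{-g}\delta_{\Lambda_k},\qquad K=e^{-kd(x,y)^2/2},\qquad u_0=0,
\]
where $d$ is the flat distance. We write $u_m^{(k)}$ for the iterates.

We shall use the following results \cite[Theorem 1.2, Corollary 1.3, Proposition
4.5]{Be}. If $f,g\in C^{2,\alpha}(T^n)$, the equation
\[
\partial_tu_t=\log\det(I+\nabla^2u_t)-g(x+\nabla u_t)+f,\qquad u_0=0,
\]
has a classical solution for all $t\ge0$, and
\begin{equation}\label{eq:berman}
C^{-1}I\le I+\nabla^2u_t\le CI,\qquad \sup|u_m^{(k)}-u_{m/k}|\le Cm/k^2.
\end{equation}
Moreover, if $\kappa$ is a large enough constant and
$m=\lfloor\kappa k\log k\rfloor$, then $u_m^{(k)}$ is uniformly within
$O(k^{-1}\log k)$ of an optimal transport potential.

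\subsection{Main results in the torus setting}
Set
\[
\omega_k(\eta):=k^{-1/2}\min\{\eta,\sqrt\eta\}.
\]

\begin{thm}[Upper bound]\label{thm:upper}
Let $f$ and $g$ be bounded. There is $C=C(n,f,g)$ such that, for
$0<\eta\le k$, every $\eta$-perturbation and every $m$,
\[
\int|\tilde u_m^{(k)}-u_m^{(k)}|\,\delta_{\Lambda_k}\le C\sqrt{1+m/k}\;\omega_k(\eta).
\]
The same bound holds for the supremum over $\Lambda_k$, with an extra factor
$(\log k)^{1/2}$ if $\eta\le1$ and $(\log k)^{3/2}$ in general.

If $f,g\in C^{2,\alpha}$ and $T>0$, there are $c_0,C>0$ such that
\begin{equation}\label{eq:nolog}
\sup_{\Lambda_k}|\tilde u_m^{(k)}-u_m^{(k)}|\le C\omega_k(\eta)
\qquad\text{whenever }\eta\le c_0k^{-1/2}\text{ and }m\le Tk.
\end{equation}
\end{thm}

For $m=k$ this improves on \eqref{eq:trivial} by a factor of order at least
$\sqrt k$. The bound in the mean is optimal for every $\eta$.

\begin{thm}[Lower bound]\label{thm:lower}
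Let $f=g=0$, so that $u_m^{(k)}=u_t=0$. There are absolute constants
$c_1,k_0>0$ such that, for every $k\ge k_0$ and $0<\eta\le k$, some
$\eta$-perturbation satisfies
\[
\inf_{z\in\R}\int|\tilde u_m^{(k)}-z|\,\delta_{\Lambda_k}\ge c_1\,\omega_k(\eta)
\qquad\text{for all }m\ge k.
\]
\end{thm}

\begin{cor}[The two thresholds]\label{cor}
Let $f,g\in C^{2,\alpha}$ and $T\ge1$, and consider $\eta_k$-perturbations. Put
$\epsilon_k:=\max_{m\le Tk}\sup_{\Lambda_k}|\tilde u_m^{(k)}-u_{m/k}|$.
\begin{enumerate}
\item If $\eta_k\le c_0k^{-1/2}$, then $\epsilon_k=O(1/k)$. If
$k^{1/2}\eta_k$ is unbounded and $f=g=0$, this fails for some perturbations.
\item If $\eta_k=o(k)$, then $\epsilon_k\to0$. If $\eta_k\ne o(k)$ and $f=g=0$,
this fails for some perturbations.
\item If $\eta_k=O(k^{-1/2})$, then $\lfloor\kappa k\log k\rfloor$ iterations
still give an optimal transport potential to within $O(k^{-1}\log k)$, uniformly
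on $\Lambda_k$.
\end{enumerate}
\end{cor}

Thus the kernel is needed to only half as many digits as \eqref{eq:amp} asks
for. If its entries are known only up to a factor $2$, the worst mean error is
of exact order $k^{-1/2}$.

\subsection{Generalizations and their limits}

\subsubsection{General kernels}
The square root law uses no geometry. We state it at level $k=1$.

\begin{thm}\label{thm:general}
Let $(X,\mu)$ and $(Y,\nu)$ be probability spaces, let $K=e^{-c}$ with $c$
bounded and measurable, and let $\tilde K$ be an $\eta$-perturbation. Assume
that $u_0$ is bounded and $|u_1-u_0|\le A$. For $E\subset X$ of positive measure
put $\ell=1+\log(1/\mu(E))$. Then, with $C$ depending only on $A$,
\[
\frac1{\mu(E)}\int_E|\tilde u_m-u_m|\,d\mu\le
\begin{cases}
C\ell^{1/2}\,\eta\sqrt m,&\eta\le1,\\
C\ell^{3/2}\,(\sqrt{\eta m}+\eta L),&\eta>1.
\end{cases}
\]
In the second case $L\ge1$ is any integer such that every $x\in X$ lies in a set
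of measure at least $e^{-L}$ on which $\sup_y|c(\cdot,y)-c(x,y)|\le\eta$.
\end{thm}

The assumption on $u_1-u_0$ says that, after the first normalization, the
$X$-marginal is within a factor $e^A$ of $\mu$. For an $N\times N$ matrix with
$\mu$ uniform and $\eta\le1$, each entry of the logarithm of the scaling vector
therefore changes by $O(\eta\sqrt{m\log N})$. No spectral gap is assumed, and the
size of $c$ does not enter.

\subsubsection{The non-compact case}
Now let $X=Y=\R$ and
\[
F(x)=e^{x^2}\sin^2\frac{\pi x}2,\quad G(y)=e^{y^2}\cos^2\frac{\pi y}2,\qquad
\mu\propto e^{-x^2-F}dx,\quad \nu\propto e^{-y^2-G}dy.
\]
Given $\chi:\R\to[0,1]$, run \eqref{eq:iter} from $0$ with the kernel
\[
h_0(x)\,e^{-k(x-y)^2/2},\qquad h_0=e^{\chi F},
\]
and denote the iterates by $u_m^{k,\chi}$.

\begin{thm}[No scaling limit on the line]\label{thm:line}
There are $t>0$ and $x_*\in\R$ such that the numbers
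$\Delta_k(\chi):=u^{k,\chi}_{\lfloor tk\rfloor}(0)-u^{k,\chi}_{\lfloor tk\rfloor}(x_*)$
satisfy
\[
\Delta_k(0)\le1/6,\qquad\Delta_k(1)\ge1/3\qquad\text{for all large }k.
\]
Moreover, there is a smooth periodic $\chi$, independent of $k$, with
\[
\liminf_{k\to\infty}\Delta_k(\chi)\le1/6,\qquad
\limsup_{k\to\infty}\Delta_k(\chi)\ge1/3.
\]
\end{thm}

An amplitude depending only on $x$ does not change the entropic transport plan,
so the phenomenon is purely dynamic. Equivalently, one may keep the Gaussian
kernel and start from $-k^{-1}\chi F$, which tends to $0$ in $C^\infty_{loc}$.

\subsection{Relation to previous results}
The scaling limit of \cite{Be} has been developed in two directions. Deb, Kim,
Pal and Schiebinger \cite{DKPS} proved convergence of the marginals on $\R^n$,
under regularity assumptions on the densities and on the parabolic solution. Wang
\cite{Wa} identified the limit for a fixed finite problem. Both work with the
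exact kernel. Theorem \ref{thm:line} shows that on $\R$, smoothness, positivity
and Gaussian decay of the densities do not suffice for a limit that is
independent of the initial scaling function. The example in \cite{Gw} concerns a
different question, the convergence of the static entropic plans.

Stability with respect to the kernel is known for the limiting plan
\cite{ABRN,EN}. For the iterates, Deligiannidis, De Bortoli and Doucet
\cite{DDD} proved time-uniform stability with respect to the marginals. They use
contraction in the Hilbert metric, whose constants degenerate exponentially in
$k$. For errors in the kernel and $m$ of order $k$, we know of no earlier
improvement of \eqref{eq:trivial} and of no lower bound.

Several ideas in the proofs are borrowed. Estimating a derivative of a solution
through the adjoint linearized equation is the method of Evans \cite{Ev}. For a
fixed reversible Markov chain, the square root growth of antisymmetric additive
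functionals underlies the Carne--Varopoulos bound \cite{Ca} and the Lyons--Zheng
decomposition \cite{LZ}. Controlling displacement by entropy goes back to Nash
\cite{Na}, and Lemma \ref{lem:holder} is modeled on the reverse H\"older
inequality for exponentials of BMO martingales \cite{Ka}.

Two difficulties are particular to the present problem. First, the reversible
measure of the linearized iteration changes at every step. Second, for large
$\eta$, linear interpolation between the two costs yields only $\eta\sqrt m$. To
reach $\sqrt{\eta m}$ we pass through transport problems with a larger target
space, changing the cost by one binary digit at a time.

\subsection{Organization}
Section \ref{sec:setup} introduces the Markov chain attached to the iteration.
Theorem \ref{thm:general} is proved in Section \ref{sec:general}, and the results
on the torus in Section \ref{sec:torus}. Section \ref{sec:line}, which can be
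read independently, proves Theorem \ref{thm:line}. Section \ref{sec:outlook}
records what is left open.

\section{General setup and preliminaries}\label{sec:setup}

In this section and the next, $k=1$ and $K=e^{-c}$. Costs and potentials are
bounded and measurable, and $\|\cdot\|$ is the sup-norm. We write
$\I(\cdot|\cdot)$ for relative entropy and $S$ for the map $u_m\mapsto u_{m+1}$.
This map preserves order and commutes with constants, so it is $1$-Lipschitz in
$u$. It is $2$-Lipschitz in $c$, and it is unchanged when a constant is added to
$c$.

\subsection{The Markov kernels of the iteration}
Put $p_m=u_{m+1}-u_m$ and $r_m=v_m-v_{m+1}$, and define the Markov kernels
\[
P_m(y,dx)=e^{-c-u_m-v_m}\mu(dx),\qquad Q_m(x,dy)=e^{-c-u_{m+1}-v_m}\nu(dy).
\]
Directly from the definitions,
\begin{equation}\label{eq:rev}
\begin{split}
\nu(dy)P_m(y,dx)&=e^{p_m(x)}\mu(dx)Q_m(x,dy),\\
\mu(dx)Q_m(x,dy)&=e^{-r_m(y)}\nu(dy)P_{m+1}(y,dx).
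\end{split}
\end{equation}
In particular $\int e^{p_m}d\mu=\int e^{-r_m}d\nu=1$. Since
$P_{m+1}=e^{r_m-p_m}P_m$ and $Q_{m+1}=e^{r_m-p_{m+1}}Q_m$,
\begin{equation}\label{eq:mart}
e^{-r_m}=P_me^{-p_m},\qquad e^{p_{m+1}}=Q_me^{r_m}.
\end{equation}
For the rest of the section assume $|p_0|\le A$ and set $B=\cosh3A$. By
\eqref{eq:mart}, $|p_m|\le A$ and $|r_m|\le A$ for all $m$.

\subsection{The backward chain}
For $m<0$ define $P_m=P_0$, $Q_m=Q_0$ and $p_m=p_0$. Fix $M\ge0$ and a bounded
probability density $\sigma$ on $(X,\mu)$. Consider the Markov chain
$x_M,y_{M-1},x_{M-1},\dots$ given by
\[
x_M\sim\sigma\mu,\qquad y_m\sim Q_m(x_{m+1},\cdot),\qquad x_m\sim P_m(y_m,\cdot).
\]
Let $\sigma_m\mu$ and $\beta_m\nu$ be the laws of $x_m$ and $y_m$. By
\eqref{eq:rev},
\begin{equation}\label{eq:laws}
\sigma_m=e^{p_m}Q_m\beta_m,\qquad
\beta_m=\begin{cases}e^{-r_m}P_{m+1}\sigma_{m+1},&m\ge0,\\
P_0(e^{-p_0}\sigma_{m+1}),&m<0.\end{cases}
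\end{equation}
Let $\Pi_m(y,\cdot)$ be the law of $x_{m+1}$ given $y_m=y$. With all kernels
evaluated at $y_m$, set
\[
H_m=\int\sigma_m\log\sigma_m\,d\mu,\qquad d_m=\E\,\I(\Pi_m|P_{m+1}),\qquad
d'_m=\E\,\I(P_m|P_{m+1}).
\]
We will use that a function $\psi(p)$ is convex in the variable $e^{\pm p}$ if
and only if $\psi''\mp\psi'\ge0$.

\begin{lem}\label{lem:entropy}
We have $\sum_{m<M}d'_m\le B$ and $\sum_{m<M}d_m\le H_M+A+B$. Moreover,
\begin{equation}\label{eq:ent}
H_{m'}+\sum_{m'\le m<m''}d_m\le H_{m''}+B\qquad(0\le m'\le m''\le M).
\end{equation}
\end{lem}

\begin{proof}
For $m<0$ we have $d'_m=0$. For $m\ge0$ we have $d'_m=\E[p_m(x_m)-r_m(y_m)]$. Let
$\psi(p)=\cosh3p$. Then $\psi(p)-p$ is convex in $e^{-p}$, and $\psi$ is convex
in $e^p$. Jensen's inequality and \eqref{eq:mart} give
\[
d'_m\le\E\psi(p_m(x_m))-\E\psi(r_m(y_m))
\le\E\psi(p_m(x_m))-\E\psi(p_{m+1}(x_{m+1})).
\]
Summing proves the first claim.

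By \eqref{eq:rev}, \eqref{eq:laws} and Jensen's inequality, for every $m<M$,
\[
H'_m:=\I(\sigma_m\mu|e^{p_m}\mu)=H_m-\E p_m(x_m)\le\int\beta_m\log\beta_m\,d\nu.
\]
For $m\ge0$ we have $d\Pi_m/dP_{m+1}=\sigma_{m+1}e^{-r_m}/\beta_m$. Hence
\[
d_m=H_{m+1}-\E r_m(y_m)-\int\beta_m\log\beta_m\,d\nu\le H_{m+1}-H_m+d'_m,
\]
which proves \eqref{eq:ent}. For $m<0$ we have
$d\Pi_m/dP_0=\sigma_{m+1}e^{-p_0}/\beta_m$, so $d_m\le H'_{m+1}-H'_m$. Thus
$\sum_{m<0}d_m\le H'_0\le H_0+A$, and the second claim follows from
\eqref{eq:ent}.
\end{proof}

\begin{lem}\label{lem:holder}
If $0<\gamma\le1/(2B)$, then
$\int\sigma_m^{1+\gamma}d\mu\le6\int\sigma^{1+\gamma}d\mu$ for all $m\le M$.
\end{lem}

\begin{proof}
The weight $W(p)=1-\gamma\cosh3p$ lies in $[1/2,1]$ for $|p|\le A$, and it is
concave in $e^p$. Also $e^{\gamma p}W(p)$ is concave in $e^{-p}$, because
\[
W''+(2\gamma+1)W'+\gamma(\gamma+1)W\le-3\gamma\cosh3p+\tfrac32\gamma<0.
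\]
For $0\le m<M$, using \eqref{eq:rev}--\eqref{eq:laws} and Jensen's inequality
four times,
\begin{align*}
\int\sigma_m^{1+\gamma}W(p_m)\,d\mu
&\le\int\beta_m^{1+\gamma}P_m\bigl(e^{\gamma p_m}W(p_m)\bigr)d\nu
\le\int\beta_m^{1+\gamma}e^{\gamma r_m}W(r_m)\,d\nu\\
&\le\int\sigma_{m+1}^{1+\gamma}Q_m\bigl(W(r_m)\bigr)d\mu
\le\int\sigma_{m+1}^{1+\gamma}W(p_{m+1})\,d\mu.
\end{align*}
This proves the lemma for $m\ge0$, with constant $2$. For $m<0$ we have
$e^{-p_0}\sigma_m=Q_0P_0(e^{-p_0}\sigma_{m+1})$, and $Q_0P_0$ is a contraction of
$L^{1+\gamma}(e^{p_0}\mu)$. So we lose at most a further factor
$e^{2\gamma A}\le e$.
\end{proof}

\section{The square root law for general kernels}\label{sec:general}

\subsection{The first variation}
A large change of the cost destroys the bound on $p_0$. To restore it we adjust
the initial function. For $\tau\ge0$ and $\lambda=\tau/(1+\tau)$, let $\Res u$ be
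the fixed point $w$ of the contraction $w\mapsto\lambda Sw+(1-\lambda)u$.
Equivalently,
\[
w-u=\tau(Sw-w).
\]
It depends continuously on $c$ in the sup-norm, and $\Res u=u$ when $\tau=0$.

Consider costs $c_s=c_0+s\theta$, with operators $S_s$ and $\Res_s$, and the
iterates $u_m=S_s^m\Res_su$ for a fixed function $u$. A dot denotes $d/ds$. Put
\[
\Gamma_m(x)=\iint\bigl(\theta(x',y)-\theta(x,y)\bigr)^2P_m(y,dx')Q_m(x,dy).
\]

\begin{prop}\label{prop:var}
Let $\lambda_m=1$ for $m\ge0$ and $\lambda_m=\lambda^{|m|}$ for $m<0$. Then
\begin{equation}\label{eq:var}
\Bigl|\int\dot u_M\,\sigma\,d\mu\Bigr|\le2\sum_{m<M}\lambda_m
\Bigl((d_m+d'_m)\int\Gamma_m\sigma_{m+1}\,d\mu\Bigr)^{1/2}.
\end{equation}
In particular, if $|p_0|\le A$ and $\int\Gamma_m\sigma_{m+1}d\mu\le V$ for all
$m<M$, the left-hand side is at most $C(A)\sqrt{(1+H_M)(M+\tau)V}$.
\end{prop}

\begin{proof}
The map $(c,u)\mapsto Su$ is smooth in the sup-norm. By the implicit function
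theorem the $u_m$ are therefore smooth in $s$. Differentiating \eqref{eq:iter}
gives
\[
\dot u_{m+1}=Q_mP_m\dot u_m+e_m,\qquad\dot u_0=\lambda(Q_0P_0\dot u_0+e_0),
\]
where $e_m$ is defined like $\Gamma_m$, but without the square. Solving these
relations,
\[
\int\dot u_M\,\sigma\,d\mu=\sum_{m<M}\lambda_m\,
\E\bigl[\theta(x_m,y_m)-\theta(x_{m+1},y_m)\bigr].
\]
Given $y_m$, the points $x_m$ and $x_{m+1}$ are independent, with laws
$P=P_m(y_m,\cdot)$ and $\Pi=\Pi_m(y_m,\cdot)$. Write $\theta=\theta(\cdot,y_m)$.
The Cauchy--Schwarz inequality gives
\begin{align*}
|P\theta-\Pi\theta|^2
&=\Bigl|\int(\theta-P\theta)(\sqrt{dP}+\sqrt{d\Pi})(\sqrt{dP}-\sqrt{d\Pi})\Bigr|^2\\
&\le2\iint(\theta(x')-\theta(x))^2P(dx')\Pi(dx)\cdot\int(\sqrt{dP}-\sqrt{d\Pi})^2.
\end{align*}
The last factor is a squared Hellinger distance. By the triangle inequality
through $P_{m+1}$, it is at most $2\I(\Pi_m|P_{m+1})+2\I(P_m|P_{m+1})$.
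Averaging over $y_m$ proves \eqref{eq:var}. The last statement follows from Lemma
\ref{lem:entropy}, since $\sum\lambda_m^2\le\sum\lambda_m=M+\tau$.
\end{proof}

\subsection{Adjusting the initial function}

\begin{lem}\label{lem:prep}
Let $c,u_0,A,\eta,L$ be as in Theorem \ref{thm:general} and take $\tau=\eta L$.
If $|\hat c-c|\le\eta$, then $w=\hat\Res u_0$ satisfies $|\hat Sw-w|\le3A+7$.
Here the hats refer to the cost $\hat c$.
\end{lem}

\begin{proof}
Write $\hat p=\hat Sw-w$, so that $w-u_0=\tau\hat p$. Let $P$ and $\hat P$ be the
kernels $P_0$ belonging to $(c,u_0)$ and $(\hat c,w)$. Then
$\hat P=e^{-Z}P/Pe^{-Z}$, where $Z=\tau\hat p+\hat c-c$. For $\gamma\ge0$,
Chebyshev's correlation inequality gives
\[
\hat Pe^{\gamma Z}\le Pe^{\gamma Z},\qquad Pe^{-\gamma Z}\le\hat Pe^{-\gamma Z}.
\]
Take $\gamma=j/\tau$ with $0\le j\le L$, so that $|\gamma Z-j\hat p|\le1$, and
integrate against $\nu$ using \eqref{eq:rev}. For $N_j=\int e^{j\hat p}d\mu$ this
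gives $N_{j+1}\le e^{A+2}N_j$ and $N_{-j}\le e^{A+2}N_{1-j}$. Hence
$N_{\pm L}\le e^{L(A+2)}$.

Fix $x$ and consider the set given by the definition of $L$. On it, $\hat Sw$
differs from its value at $x$ by at most $3\eta$, and $u_0$ by at most
$\eta+2A$. So $\hat p=(\hat Sw-u_0)/(1+\tau)$ differs from $\hat p(x)$ by at most
$4+2A$. Since the set has measure at least $e^{-L}$, the bound on $N_{\pm L}$
yields $|\hat p(x)|\le(A+2)+1+(4+2A)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:general}}
Constants depend only on $A$. Split $E$ according to the sign of
$\tilde u_M-u_M$. For $0<a\le3/2$ the function $z(1+\log(1/z))^a$ is increasing
on $(0,1]$ up to a constant factor. So it is enough to estimate
$\int(\tilde u_M-u_M)\sigma\,d\mu$ for $\sigma=1_E/\mu(E)$. Note that
$1+H_M=\ell$. Write $\tilde K=e^{-\tilde c}$.

\emph{Step 1: The case $\eta\le1$.} Take $\tau=0$, $c_0=c$ and
$\theta=\tilde c-c$. For $0\le s\le1$ we have $|p_0|\le A+2$ and
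$\Gamma_m\le4\eta^2$. Now apply Proposition \ref{prop:var} and integrate in $s$.

\emph{Step 2: Reduction to one binary digit.} Let $\eta>1$ and $\tau=\eta L$. By
Lemma \ref{lem:prep}, replacing $u_0$ by $\Res u_0$ in one iteration, and by
$\tilde\Res u_0$ in the other, changes all iterates by at most $(3A+7)\eta L$.
It therefore suffices to show that
\begin{equation}\label{eq:goal}
|\Phi(\tilde c)-\Phi(c)|\le C\ell^{3/2}\sqrt{\eta(M+\tau)},\qquad
\Phi(\hat c):=\int(\hat S^M\hat\Res u_0)\,\sigma\,d\mu.
\end{equation}
Expand
\[
\tilde c=c-\eta+\sum_{i\ge0}2^{-i}\eta\,b_i,\qquad b_i:X\times Y\to\{0,1\}.
\]
The partial sums are within $\eta$ of $c$ and converge uniformly. Also $\Phi$ is
continuous and $\Phi(c-\eta)=\Phi(c)$. Since $\sum2^{-i/2}<\infty$, the estimate
\eqref{eq:goal} follows once we prove
\begin{equation}\label{eq:digit}
|\Phi(c'+ab)-\Phi(c')|\le C\ell^{3/2}\sqrt{a(M+\tau)}
\end{equation}
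for two consecutive partial sums $c'$ and $c'+ab$, where $a=2^{-i}\eta$ and
$b=b_i$.

\emph{Step 3: Enlarging the target.} Let $\phi$ be the probability density on
$(0,1)$ proportional to $\exp(-1/\xi-1/(1-\xi))$. Its logarithmic derivative
satisfies
\begin{equation}\label{eq:score}
\|\phi'/\phi\|_{L^q(\phi\,d\xi)}\le Cq^2\qquad(q\ge1),
\end{equation}
because $\xi^{-2q}e^{-1/\xi}\le(2q)^{2q}$. Replace $(Y,\nu)$ by
$(Y\times(0,1),\nu\otimes\phi\,d\xi)$. For costs independent of $\xi$ this does
not change $S$. Consider the two paths
\[
c_s=c'+s\xi b\qquad\text{and}\qquad c_s=c'+ab-s(1-\xi)b,\qquad0\le s\le a.
\]
They start at $c'$ and at $c'+ab$, and both end at $c'+a\xi b$. They stay within
$\eta$ of $c$, so $|p_0|\le A':=3A+7$ along them, by Lemma \ref{lem:prep}. On
both paths
\[
\partial_\xi c_s=sb,\qquad|\theta(x',y,\xi)-\theta(x,y,\xi)|\le|b(x',y)-b(x,y)|.
\]

\emph{Step 4: The digit $b$ rarely changes along the chain.} Let $\pi(x,y,\xi)$
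be the density of $P_m((y,\xi),\cdot)$ with respect to $\mu$, and let
$\bar b(y,\xi)=P_mb$. Since $b$ takes only the values $0$ and $1$,
\[
\Gamma_m(x)\le e^{-p_m(x)}\iint|b(x,y)-\bar b(y,\xi)|\,\pi\,\phi\,d\xi\,\nu(dy).
\]
We have $\partial_\xi\pi=-s(b-\bar b)\pi$. For fixed $(x,y)$, the factor
$b-\bar b$ does not change sign as $\xi$ varies, again because $b\in\{0,1\}$.
Integrating by parts,
\[
s\int|b-\bar b|\,\pi\phi\,d\xi=\Bigl|\int\pi\phi'\,d\xi\Bigr|,
\qquad\text{and so}\qquad\Gamma_m\le s^{-1}Q_m|\phi'/\phi|.
\]
Jensen's inequality, \eqref{eq:rev} and \eqref{eq:score} now give
$\|\Gamma_m\|_{L^q(\mu)}\le Cq^2/s$.

Choose $\gamma=1/(2\ell\cosh3A')$ and $q=1+1/\gamma$. By Lemma \ref{lem:holder},
$\int\sigma_{m+1}^{1+\gamma}d\mu\le6\mu(E)^{-\gamma}\le6e$. H\"older's inequality
then gives $\int\Gamma_m\sigma_{m+1}d\mu\le C\ell^2/s$. By Proposition
\ref{prop:var},
\[
\Bigl|\frac d{ds}\Phi(c_s)\Bigr|\le C\ell^{3/2}\sqrt{(M+\tau)/s}.
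\]
Integrating along the two paths proves \eqref{eq:digit}.\qed

\section{Sharp bounds on the torus}\label{sec:torus}

Throughout this section $h=k^{-1/2}$. Integration over the grid against
$\delta_{\Lambda_k}$ is written $dx$ or $dy$.

\subsection{Proof of Theorem \ref{thm:upper}}

\emph{Step 1: Bounded densities.} The functions $ku_m^{(k)}$ form the iteration
at level $1$ for the cost $kd^2/2$. The kernel has constant row and column sums,
and $\mu,\nu$ are comparable to $\delta_{\Lambda_k}$. So $|p_0|\le A$, with $A$
independent of $k$. If $1<\eta\le k$, balls of radius $\eta/(k\sqrt n)$ show that
we may take $L\le C\log(2k/\eta)$. Then $\eta L\le C\sqrt{\eta k}$. Apply Theorem
\ref{thm:general} with $E=\Lambda_k$, and with $E$ a single point, and divide by
$k$. This proves everything except \eqref{eq:nolog}.

For \eqref{eq:nolog} we may assume, by \eqref{eq:trivial}, that $k$ is large. Let
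$U_m^s$ be the iterates at level $1$, starting from $0$, for the cost
$kd^2/2+s\theta$. Here $\theta=\log(K/\tilde K)$, $\eta\le1$ and $0\le s\le1$. We
claim that, with $C$ independent of $k$, $s$ and $\eta$,
\begin{equation}\label{eq:boot}
\max_{m\le Tk}\|U_m^s-U_m^0\|\le1\quad\Longrightarrow\quad
\max_{M\le Tk}\|\dot U_M^s\|\le C\eta\sqrt k.
\end{equation}
If $Cc_0<1$, continuity in $s$ then shows that the hypothesis of \eqref{eq:boot}
holds for all $s\le1$, and \eqref{eq:nolog} follows. So assume this hypothesis.
Start the backward chain at a single point $x$ at time $M\le Tk$.

\emph{Step 2: For $0\le m<M$ we have $H_{m+1}\le C\log(2+kd_m)$.} Put
$t=(m+1)/k$. By \eqref{eq:berman}, $U^s_{m+1}=ku_t+O(1)$. Let $y\mapsto x_y$ be
the inverse of the bi-Lipschitz map $x\mapsto x+\nabla u_t(x)$. Lifting to $\R^n$
and using \eqref{eq:berman}, we see that $d(\cdot,y)^2/2+u_t$ exceeds its minimum
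by an amount comparable to $d(\cdot,x_y)^2$. Hence $P_{m+1}(y,\cdot)$ has density
at least $C^{-1}h^{-n}$ on the ball of radius $(1+\sqrt n)h$ about $x_y$.

Let $\psi$ be $\sqrt{\sigma_{m+1}}$, normalized in $L^2(dx)$. Relative entropy
dominates the squared Hellinger distance, so \eqref{eq:laws} gives
\begin{align*}
d_m&\ge C^{-1}\int\Var_{P_{m+1}(y,\cdot)}(\psi)\,dy
\ge C^{-1}h^{-n}\iint_{x'-x\in[-h,h]^n}(\psi(x')-\psi(x))^2dx\,dx'\\
&\ge(Ck)^{-1}\sum_\xi\min\{|\xi|^2,k\}\,|\hat\psi(\xi)|^2.
\end{align*}
The last step is Parseval's identity, with $\xi\in\Z^n\cap(-k/2,k/2]^n$.

Differentiating the Hausdorff--Young inequality at the exponent $2$ gives
Hirschman's inequality \cite{Hi},
\[
\int\psi^2\log\psi^2\,dx\le-\sum_\xi|\hat\psi|^2\log|\hat\psi|^2.
\]
By comparison with the summable weights $(1+|\xi|)^{-n-1}$, the right-hand side
is at most $C+(n+1)\sum|\hat\psi|^2\log(1+|\xi|)$. Now
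$|\xi|\le\sqrt n\min\{|\xi|^2,k\}$, so Jensen's inequality bounds this by
$C\log(2+kd_m)$. Step 2 follows, since $\mu$ is comparable to $dx$.

\emph{Step 3: Conclusion.} Put $E_j=H_{M-2^j}+B$ for $2^j\le M$. By
\eqref{eq:ent}, $E_0\le C\log k$, and the sum of the $d_m$ over the block
\[
\max\{0,M-2^{j+1}\}\le m<M-2^j
\]
is at most $E_j$. If $2^{j+1}\le M$, some $m$ in this block has
$d_m\le2^{-j}E_j$. Step 2 and \eqref{eq:ent} then give
\[
E_{j+1}\le C\log(2+k2^{-j}E_j)\le C'\log(2+k2^{-j-1})+E_j/4.
\]
By induction, $E_j\le C\log(2+k2^{-j})$. Now apply \eqref{eq:var} with $\tau=0$
and $\Gamma_m\le4\eta^2$, and use the Cauchy--Schwarz inequality on each block.
The remaining term $m=M-1$ is $O(\eta\sqrt{\log k})$. We obtain
\[
|\dot U^s_M(x)|\le C\eta\sum_{2^j\le Tk}\sqrt{2^j\log(2+k2^{-j})}\le C\eta\sqrt k.
\]
This proves \eqref{eq:boot}.\qed

\subsection{Proof of Theorem \ref{thm:lower}}
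The kernel is a product over the coordinates, and we perturb only the first
factor. So we may assume $n=1$. Below, $c$ and $C$ are positive absolute
constants and $k$ is large. It suffices to construct a $C\eta$-perturbation for
each $0<\eta\le k/8$, since $\eta$ can then be divided by a constant.

\emph{Step 1: The kernel.} Put
\[
\zeta(x)=\frac{\sin2\pi x}{4\pi^2},\qquad\beta=1-e^{-\eta},\qquad
l=h\sqrt{1+\eta}\le\frac12,\qquad a=\beta l.
\]
Then $a$ is comparable to $\omega_k(\eta)$. The map $\Psi(y)=y+l\zeta'(y)$ is a
diffeomorphism of the circle with $|\Psi'-1|\le l$. Normalize $K$ by a constant
so that $\int K(x,y)dx=1$. Let $K_1(\cdot,y)$ be the uniform probability density
on the grid points within distance $h$ of $\Psi(y)$, and set
\[
\tilde K=(1-\beta)K+\beta K_1.
\]
We have $K_1/K\le Ce^{k(h+l)^2/2}\le Ce^\eta$. Therefore
\[
e^{-\eta}\le\tilde K/K\le1+C(e^\eta-1)\le e^{C\eta}.
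\]

From now on $u_m,v_m$ are the iterates for $\tilde K$ at level $k$, and
$p_m=k(u_{m+1}-u_m)$. Then $v_0=0$ and $e^{p_0}=1-\beta+\beta\int K_1dy$. The
nonzero values of $K_1$ are $(1+O(h))/2h$. For fixed $x$, they are taken for $y$
in an arc whose length lies between $2h/(1+l)$ and $2h/(1-l)$. Hence
$\int K_1dy=1+O(l)$, and this integral is at least $1/2$. Together with
\eqref{eq:mart} this gives
\begin{equation}\label{eq:small}
|p_0|+|e^{p_0}-1|\le Ca,\qquad\|u_m\|\le Ca\quad(m\le k).
\end{equation}

\emph{Step 2: A competitor of low energy.} As in \cite[Section 2]{Be}, consider
the convex functional
\[
\F(u)=\int u\,dx+\frac1k\int\log\Bigl(\int\tilde K(x,y)e^{-ku(x)}dx\Bigr)dy.
\]
It vanishes at $0$ and is invariant under adding constants. We claim that
\begin{equation}\label{eq:comp}
\F(s\zeta)\le-ca^2\qquad\text{for }s=\varepsilon a,
\end{equation}
where $\varepsilon\le1$ is a small absolute constant. Note that
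\[
\F(s\zeta)=\frac1k\int\log\E_ye^{-ksZ}dy,\qquad Z=\zeta(x)-\zeta(y),
\]
where $x$ has the law $\tilde K(\cdot,y)$ under $\E_y$.

Under each of the laws $K(\cdot,y)$ and $K_1(\cdot,y)$, the variable $Z-\E Z$ is
sub-Gaussian at scale $h$. Thus
\begin{equation}\label{eq:subg}
\log\E e^{-ksZ}\le-ks\,\E Z+Cks^2.
\end{equation}
Under the first law $\E Z=O(h^2)$ and $\int\E Z\,dy=0$, by symmetry. Under the
second law the mean of $x-\Psi(y)$ is $O(1/k)$, so
\[
\E Z=\zeta(\Psi(y))-\zeta(y)+O(h^2)\ge l\zeta'(y)^2/2-Ch^2.
\]

If $\eta\le1$, then $l\le2h$, and \eqref{eq:subg} also holds for the mixture
$\tilde K(\cdot,y)$. This gives $\F(s\zeta)\le-csa+Cs^2$, and hence
\eqref{eq:comp}.

If $\eta>1$, put $z=ksl\zeta'(y)^2/2$, which lies in $[0,\eta]$. Treating the two
components separately,
\[
\log\E_ye^{-ksZ}\le\log(1-\beta+\beta e^{-z})+Cs+Cks^2.
\]
The first term on the right is convex in $z$. It vanishes at $z=0$, and at
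$z=\eta$ it is at most $\log2-\eta$. So it is at most $-(1-\log2)z$. Thus
$\F(s\zeta)\le-csa+Cs/k+Cs^2$. Since now $a\ge h/2$, this again gives
\eqref{eq:comp}.

\emph{Step 3: The iteration must move.} The gradient of $\F$ at $u_m$ is
$1-e^{p_m}$. By Jensen's inequality $\int(v_m-v_{m+1})dy\ge0$. So Pinsker's
inequality gives
\[
\F(u_m)-\F(u_{m+1})\ge-\frac1k\int p_m\,dx\ge\frac1{2k}\|1-e^{p_m}\|_{L^1}^2.
\]
Put $D=-\F(u_k)$. Then some $m<k$ has $\|1-e^{p_m}\|_{L^1}\le\sqrt{2D}$. By
convexity, \eqref{eq:small} and \eqref{eq:comp},
\[
-ca^2\ge\F(s\zeta)\ge\F(u_m)-\sqrt{2D}\,\|s\zeta-u_m\|\ge-D-Ca\sqrt D.
\]
Hence $D\ge ca^2$. Finally, let $m\ge k$ and $z\in\R$. Convexity at $0$ and
\eqref{eq:small} give
\[
-ca^2\ge\F(u_m-z)\ge\int(1-e^{p_0})(u_m-z)\,dx\ge-Ca\int|u_m-z|\,dx.
\]
Dividing by $a$ proves the theorem.\qed

\subsection{Proof of Corollary \ref{cor}}
The negative statements follow from Theorem \ref{thm:lower}, with $m=k$ and
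$\eta=\min\{\eta_k,k\}$. The positive statement in (1) follows from
\eqref{eq:berman} and \eqref{eq:nolog}. In (2), Theorem \ref{thm:upper} gives
convergence in the mean. The convergence is uniform because
\[
|\tilde u_m^{(k)}(x)-\tilde u_m^{(k)}(x')|\le\sqrt n\,d(x,x')+2\eta_k/k.
\]
In (3), the uniform bound of Theorem \ref{thm:upper} is
$O(\eta_kk^{-1/2}\log k)$.\qed

\section{The counterexample on the real line}\label{sec:line}

The measure $\mu$ has narrow peaks at the even integers, and $\nu$ has them at
the odd integers. Between the peaks lie gaps, each far emptier than the previous
one. The first step of the iteration creates a dip in one of the two potentials,
at a distance of order $\sqrt{\log k}$, and the amplitude $h_0$ decides in which
one. We show that the dip is then handed inward from peak to peak, in a total
time that stays bounded as $k\to\infty$.

\subsection{Preliminaries}
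Let $c(x,y)=(x-y)^2/2$. Let $u_m,v_m$ be the iterates at level $k$ for the kernel
$e^{-kc}$, starting from $u_0=-k^{-1}\chi F$. Then
$u_m^{k,\chi}=u_m+k^{-1}\chi F$, so it suffices to study $u_m$.

Restricting the integrals in \eqref{eq:iter} to $[-1,1]$ shows inductively that
each of $v_0,u_1,v_1,\dots$ is at least $-(|\cdot|+1)^2/2$ minus a constant. As
$\mu$, $\nu$ and $h_0\mu$ have densities $O(e^{-x^2})$, all the integrals
converge. Each of these functions becomes convex after adding $x^2/2$. With
$p_m=k(u_{m+1}-u_m)$ we have $\int e^{p_m}d\mu=1$.

For large integers $j$ put
\[
I_j=[j-e^{-j^2},j+e^{-j^2}],\qquad J_j=[j-0.95,\;j+1-j^{-2}],\qquad
D_j=e^{(j-0.99)^2}.
\]
If $j$ is even and large, the definitions of $F$ and $G$ give
\begin{equation}\label{eq:masses}
\frac{d\mu}{dx}\ge e^{-2j^2}\ \text{on }I_j,\qquad
\frac{d\mu}{dx}\ge\exp\bigl(-2e^{(j-1)^2}\bigr)\ \text{on }I_{j-1},\qquad
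\nu(J_j)\le e^{-4D_j}.
\end{equation}
For the last bound, note that $G\ge e^{(j-0.95)^2}\cos^2(0.475\pi)$ on
$[j-0.95,j]$, and $G\ge j^{-4}e^{j^2}$ on the rest of $J_j$. For odd $j$,
\eqref{eq:masses} holds with $\mu$ and $\nu$ interchanged.

Let $A_j(m)$ be the Lebesgue average of $u_m$ over $I_j$, where $m\ge1$. By
convexity, $u_m(j)\le A_j(m)+e^{-j^2}$. For even $j$, Jensen's inequality and
\eqref{eq:masses} give
\begin{equation}\label{eq:speed}
\begin{split}
k\bigl(A_j(m+1)-A_j(m)\bigr)&\le3j^2+\log\int_{I_j}e^{p_m}d\mu\le3j^2,\\
k\bigl(A_{j-1}(m+1)-A_{j-1}(m)\bigr)&\le3e^{(j-1)^2}.
\end{split}
\end{equation}

\subsection{Propagation of a dip}
Fix a sufficiently large even integer $x_*$. Put $t=x_*^{-3}$ and
$M=\lfloor tk\rfloor$.

\begin{lem}\label{lem:dip}
Let $k$ be large, and let $N>x_*$ be an integer with $D_{N-2}\le k$.
\begin{enumerate}
\item Suppose that $N$ is even, $u_1\le0.01$ on $[0,N+1]$ and $u_1\le-0.4$ on
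$I_N$. Then the average of $u_M$ over $I_{x_*}$ is at most $-0.38$.
\item Suppose that $N$ is odd, $v_0\le0.01$ on $[0,N+1]$ and $v_0\le-0.4$ on
$I_N$. Then the average of $v_{M-1}$ over $I_{x_*+1}$ is at most $-0.38$.
\end{enumerate}
\end{lem}

\begin{proof}
We prove (1). The proof of (2) is identical, with the two measures and the two
parities interchanged, and with $v_{m-1}$ in place of $u_m$.

Define $b_N=-0.4$, and $b_j=b_{j+2}+6j^{-2}$ for even $j$ with $x_*\le j<N$. Then
$-0.4\le b_j\le-0.39$. We show by downward induction that there are integers
$m_j$ with
\begin{equation}\label{eq:ind}
1\le m_j\le1+3k/D_j,\qquad A_j(m_j)\le b_j.
\end{equation}
For $j=N$ take $m_N=1$. Now let $j\le N-2$, so that $k\ge D_j$. In Steps 1--3 we
consider only times in the window $[m_{j+2},1+3k/D_j]$.

\emph{Step 1: The neighbours stay low.} Since $e^{(j-1)^2}/D_j\to0$, the bounds
\eqref{eq:speed} show that, throughout the window,
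\begin{equation}\label{eq:nb}
A_j(m)\le0.02,\qquad u_m(j-1)\le0.03,\qquad u_m(j+2)\le b_{j+2}+j^{-2}.
\end{equation}

\emph{Step 2: Only the gap $J_j$ can keep $u_m$ high on $I_j$.} For $x\in I_j$,
\[
c(j-1,y)-c(x,y)\le-0.44\ \text{ left of }J_j,\qquad
c(j+2,y)-c(x,y)\le3j^{-2}\ \text{ right of }J_j.
\]
Split the integral defining $u_{m+1}(x)$ accordingly. With $b=b_{j+2}+5j^{-2}$,
\eqref{eq:nb} gives
\[
e^{ku_{m+1}(x)}\le2e^{k(b-j^{-2})}+\int_{J_j}e^{-kc-kv_m}d\nu
\le\tfrac12e^{kb}+\int_{J_j}e^{-kc-kv_m}d\nu.
\]
Suppose that $u_{m+1}\ge b$ on all of $I_j$. Then we can absorb the term
$\frac12e^{kb}$, multiply by $e^{-ku_m}$ and integrate. This gives
$\int_{I_j}e^{p_m}d\mu\le2\nu(J_j)$. By \eqref{eq:masses} and \eqref{eq:speed},
\[
A_j(m+1)\le A_j(m)-D_j/k.
\]

\emph{Step 3: The dip reaches $I_j$.} The supposition in Step 2 cannot hold for
$\lceil k/D_j\rceil$ consecutive steps starting at $m_{j+2}$. Otherwise $A_j$
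would fall to $0.02-1<b$ while remaining at least $b$. Hence $\min_{I_j}u_{m_j}<b$
for some $m_j$ with
\[
m_{j+2}<m_j\le m_{j+2}+\lceil k/D_j\rceil\le1+3k/D_{j+2}+2k/D_j\le1+3k/D_j.
\]
The function $u_{m_j}(x)+(x-j)^2/2$ is convex, and by \eqref{eq:nb} it is at most
$3$ at $j-1$ and at $j+2$. Interpolate between these points and a point of $I_j$
where $u_{m_j}<b$. This gives $u_{m_j}\le b+Ce^{-j^2}\le b_j$ on $I_j$, which
proves \eqref{eq:ind}.

Finally, $3/D_{x_*}<t$, so $m_{x_*}\le M$ for large $k$. By \eqref{eq:speed},
$A_{x_*}(M)\le-0.39+3x_*^2t\le-0.38$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:line}}
Let $k$ be large. Let $N_e$ be the least even, and $N_o$ the least odd, positive
integer $N$ with $D_N\ge k$. Both satisfy $D_{N-2}<k$ and $N^2=O(\log k)$.

\emph{Step 1: The first iterates.} We have
\[
e^{kv_0(y)}=C_\mu\int e^{-kc(x,y)}e^{-x^2-(1-\chi)F}dx,
\]
where $C_\mu$ is the normalizing constant of $\mu$. So $v_0\le0$. Integrating
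only over the peak at the even integer nearest to $y$ gives
$v_0(y)\ge-1-C(1+y^2)/k$ for all $y$.

Let $|x|\le N_e+1$, and suppose that $(1-\chi)F\le k/1000$ on $[x-4,x+4]$. Then
$v_0\ge-0.002$ on $[x-3,x+3]$. Outside this interval we use the previous lower
bound, and obtain
\begin{equation}\label{eq:first}
e^{ku_1(x)}\le e^{0.002k}\int e^{-kc(x,y)}\nu(dy)+e^{-k}.
\end{equation}
In particular $u_1\le0.01$ on $[-1,1]$, for every $\chi$.

\emph{Step 2: We have $|u_M(0)|\le0.02$.} Both densities are bounded below on
$I=[-0.01,0.01]$. As in \eqref{eq:speed}, the averages of $u_M$ and $v_{M-1}$
over $I$ are therefore at most $0.01+Ct\le0.011$. Convexity gives the upper bound
for $u_M(0)$. For the lower bound, restrict the integral defining $u_M(0)$ to $I$
and apply Jensen's inequality.

\emph{Step 3: If $\chi=1$ on $[N_e-5,N_e+5]$, then $\Delta_k(\chi)\ge1/3$.} Write
$N=N_e$. Since $e^{(N-5)^2}=o(D_{N-2})$, the bound \eqref{eq:first} holds on
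$[0,N+1]$. For $x\in I_N$ the integral in it is at most
$e^{-0.44k}+\nu(J_N)\le2e^{-0.44k}$. So Lemma \ref{lem:dip}(1) applies and gives
$u_M(x_*)\le-0.37$. Hence $u_M(0)-u_M(x_*)\ge0.35$.

\emph{Step 4: If $\chi=0$ on $[N_o-5,N_o+5]$, then $\Delta_k(\chi)\le1/6$.} Write
$N=N_o$. For $y\in I_N$ we have $e^{kv_0(y)}\le Ce^{-0.44k}+\mu(J_N)$. So Lemma
\ref{lem:dip}(2) applies. Restrict the integral defining $u_M(x_*)$ to
$I_{x_*+1}$ and apply Jensen's inequality. This gives
$u_M(x_*)\ge0.38-\frac12-0.01$. Hence $u_M(0)-u_M(x_*)\le0.15$.

Steps 3 and 4 prove the first assertion. For the second, take $\chi$ smooth and
$40$-periodic, equal to $1$ on $[-5,5]$ and to $0$ on $[16,26]$. Consider
$k=\lfloor D_N\rfloor$. Step 3 applies when $N\equiv0$, and Step 4 when
$N\equiv21$, modulo $40$.\qed

\section{Outlook}\label{sec:outlook}

On the torus, the order of the worst uniform error is determined here exactly for
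smooth densities, bounded times and $\eta\le c_0k^{-1/2}$. For larger $\eta$ it
is determined only up to a power of $\log k$, and we do not know whether this
factor can be removed. The constant in Theorem \ref{thm:general} grows
exponentially with $A$, and we make no claim that this dependence, or the power
$\ell^{3/2}$, is optimal. Kernels truncated to zero are not
$\eta$-perturbations and would need a separate argument.

On the line, Theorem \ref{thm:line} does not decide whether the iteration with
$h_0=1$ converges. It does suggest that the parabolic optimal transport equation
can have several solutions with the same initial data, as the heat equation does
in Tychonoff's example. It would be interesting to know which solution the
algorithm selects.

\end{document}
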